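# Width as a Substitute for Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Bubeck and Gunasekar proved that a two-layer convolutional network of logarithmic width, trained on multi-view data, does no better than chance on rare views unless the data is augmented. They expected this to extend to polynomial width. We determine how far it extends, in their data model and with the output scaling they propose. The guarantee with augmentation holds at every polynomial width. The lower bound without augmentation holds up to width $\sigma^{2q}$, where $\sigma$ is the noise level and $q$ is the degree of the activation, and this exponent is optimal. A wider network can classify a rare view correctly although no channel has learned it. At all polynomial widths we find the test error at interpolation with exact constants, and the cutoff for the best stopping time up to logarithmic factors. In their own numerical example, the test error of a wide network without augmentation falls to $o(1)$ and then rises to $1/4$.

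## 1 Introduction

One explanation of data augmentation is that it changes the outcome of a race. Gradient descent can fit an example by learning its feature or by memorizing its noise. Rare features lose this race, and augmentation makes them frequent enough to win. Shen, Bubeck and Gunasekar [12] proved this for networks with $\Theta(\log d)$ channels. They count the width among the restrictions that do not appear essential, and their Remark 6 proposes reaching polynomial width by tracking all channels and averaging their outputs.

Suppose, for illustration, that a training set contains many perched birds and a few flying ones. The network acquires filters for perched birds and memorizes the other images. Before memorization is complete, however, every filter moves slightly toward the shape of a flying bird. In one filter this movement is hidden by the random initialization. Over many filters the movements add up, while the random parts cancel. A feature can therefore lose the race in every channel and still decide the prediction. We find exactly when this happens.

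**Contributions.** Consider $n$ samples in dimension $d$, noise of norm $\sigma$, initialization scale $\sigma_0$, and $C$ channels. In [12], a view with $n_k\ll\sigma^q$ training samples is *minor*, and the network fails on it without augmentation. We prove the following.

1. At interpolation, the error on a minor view is an explicit Gaussian tail (Theorem 1). Up to logarithms, it passes from $1/2$ to $0$ at
$$n_k=\sigma^{2q}\sqrt{\frac1C+\frac{n}{\sigma_0^2\sigma^2d}}.$$
2. We find the corresponding cutoff for the best polynomial stopping time (Theorem 2). It shows that the lower bound of [12] extends to $C\le\sigma^{2q}$ and can fail at $C=\sigma^{2q+\theta}$ for every $\theta>0$. It also shows that no polynomial width or training time helps a minor view with $n_k\ll\sigma^{2q}\sqrt{n/d}$.
3. With augmentation, every view has constant test margin at every polynomial width (Theorem 3). Without it, the margin on minor views always vanishes. Thus the separation in margin extends to all these widths, although the separation in accuracy does not.

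Our results have the following limits.

- We use the parameter conditions of [12] with polynomial gaps in place of $o(\cdot)$, and we give the minor views constant total probability.
- The error formulas exclude extremely rare views, which together form an $o(1)$ fraction of the training set.
- The feature noise is small, as in [12]. Larger feature noise could overwhelm a vanishing margin.

**Related Work.** The multi-view model is due to Allen-Zhu and Li [1], whose ensembles succeed because different members learn different views. Here no member learns the view. The scalar growth equation for a channel comes from [1, 12], and we use the signal-noise decomposition of Cao et al. [2].

For a degree-$q$ activation, [2] proves a threshold analogous to $n_k=\sigma^q$ for the test *loss*, which does not determine the classification error. Kou et al. [6] find a sharp threshold for the classification error of ReLU networks, and it does not involve the width. Oh and Yun [10] prove failure without augmentation for polynomially long training, with a leaky activation and one filter per class.

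It is known that width reduces the variance caused by initialization [4, 9], and subtracting the initial output is a standard device [3]. Non-monotone test performance has been studied for wide networks [8] and for small initialization [5] in other models. To our knowledge, the dependence of the classification error on width was not known in the present model.

**Notation.** We write $A\ll B$ if $A/B\le d^{-c}$ for some constant $c>0$. Tildes hide powers of $\log d$. An event holds *w.o.p.* if it fails with probability $d^{-\omega(1)}$. For $G\sim\mathcal N(0,1)$, let $\Phi$ be its distribution function and $\mu_j=\mathbb E|G|^j$. The average over channels is $\langle f_c\rangle=\frac1C\sum_cf_c$.

## 2 A mathematical model for wide networks on multi-view data

We use the distribution of [12]. Let $v_1,\dots,v_K$ be the first $K$ standard basis vectors of $\mathbb R^d$, and let $\rho$ be a distribution on $[K]$.

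**Definition 1.** A sample has a uniform label $y\in\{\pm1\}$ and $P$ patches in $\mathbb R^d$:

- one feature patch $yv_{k^*}$, where the *view* $k^*$ is drawn from $\rho$;
- one independent noise patch $\xi\sim\mathcal N(0,\sigma^2I_d/d)$;
- background patches $-\alpha_pyv_{k_p}$, where $k_p\sim\rho$ and $\alpha_p\in[0,\alpha]$ is arbitrary.

The training set has $n$ independent samples. Let $I_k$ index those of view $k$, and put $n_k=|I_k|$.

**Data augmentation.** Let $\mathcal T_0=\mathrm{id},\mathcal T_1,\dots,\mathcal T_{K-1}$ be coordinate permutations, where $\mathcal T_j$ shifts the features cyclically by $j$. We require that any two disagree at every coordinate, a property also used in the proofs of [12]. Applying all of them to every sample gives $nK$ samples, with $n$ of each view. We write $N\in\{n,nK\}$ for the size of the training set in use.

### 2.1 Learning algorithm

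Fix an integer $q\ge3$. The activation of [12] is the odd function $\psi$ with $\psi'(x)=\min\{|x|,1\}^{q-1}$. Following their Remark 6, the network is
$$F(w,x)=\frac1C\sum_{c=1}^C\sum_{p=1}^P\psi(w_c\cdot x_p).$$
We draw $w_c(0)\sim\mathcal N(0,\sigma_0^2I_d)$ independently of each other and of the data. We then run gradient descent on the average logistic loss with step size $\eta C$.

Let $m_i(t)=y^{(i)}F(w(t),x^{(i)})$ and fix a constant $\gamma>0$. The *interpolation time* is the first time at which every $m_i\ge\gamma$. It is denoted $\overline T$ without augmentation and $\overline T_{\rm aug}$ with it. The test error on view $k$ is
$$\mathrm{err}_k(t)=\Pr\big[yF(w(t),x)\le0\mid k^*=k\big].$$

Put $z_i=y^{(i)}\xi^{(i)}$. We call $z_1,\dots,z_N,v_1,\dots,v_K$ the *directions*. For a direction $a$, let $r_a=\sigma_0\|a\|$ and $g_{ca}=w_c(0)\cdot a/r_a$. Also put $s=\sigma_0\sigma$.

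**Lemma 1 ($\mathcal G_{\rm init}$ conditions).** *Under Assumption 1 below, for either training set, the following hold with probability $1-o(1)$.*

1. *$\|z_i\|=\sigma(1+\widetilde O(d^{-1/2}))$, and distinct directions have cosine $\widetilde O(d^{-1/2})$.*
2. *$|g_{ca}|\le\log d$ for all $c,a$.*
3. *For each $a$, the empirical distribution function of $(g_{ca})_c$ is uniformly within $\sqrt{(\log d)/C}$ of $\Phi$. In particular, at least $C/10$ channels have $g_{ca}\ge1$.*

## 3 Overview of gradient descent dynamics

This section is heuristic. The proofs in the appendix do not rely on it.

### 3.1 When all channels lean the same way...

Each correlation $w_c\cdot a$ follows $x'=\psi'(x)$ on a clock shared by all channels. In suitable units, a channel that starts at $r_ag>0$ becomes large when the clock reaches $g^{2-q}/(q-2)$. A sample is memorized once its best channels become large, at a clock value $u_*=\widetilde\Theta(1)$.

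At that moment the clock of a minor feature reads only $u=n_ku_*/\sigma^q\ll1$. Each channel has moved by $\sigma_0u|g|^{q-1}$ along the feature. All these movements are positive, so the output gains $\mu_{2q-2}\sigma_0^qu$.

### 3.2 ... and what drowns them out ...

A fresh noise patch contributes two terms. The initialization contributes an average of $C$ independent variables, of size $s^q/\sqrt C$. Training contributes about
$$\mu_{q-1}s^{q-1}\,\langle w_c(t)-w_c(0)\rangle\cdot\xi .$$
This term does not average out, because $\psi'$ has positive mean. After memorization its size is $s^{q-1}\sqrt{n/d}$. Comparing the gain with these two terms gives Theorem 1.

### 3.3 ... and when to stop

Stop a polylogarithmic factor before memorization. The gain falls only by that factor. The average displacement along each training noise vector, however, is now about $s$ instead of $1$. Some minor views are therefore classified correctly before interpolation and at chance afterwards.

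## 4 Main Results

**Assumption 1.** The quantities $P$, $C$ and $1/\eta$ are at most polynomial in $d$, with $C\ge400\log d$ and $\eta\ll1$. Moreover:

1. $\rho_1$ and $1-\rho_1$ are $\Omega(1)$, and $n\rho_k\ll\sigma^q$ for all $k\ge2$.
2. $1\ll\sigma^q\ll n$.
3. $s\ll1$.
4. $nK\ll s^{q-1}\sqrt d$.
5. $\alpha P^{1/q}\le\sigma\sigma_0^{q-2}/\sqrt d$.

These correspond to the five conditions in Assumption 2 of [12], whose bound on $\alpha$ implies ours. By Chernoff's bound, w.o.p. $n_1$ and $n-n_1$ are $\Omega(n)$, and $n_k\ll\sigma^q$ for $k\ge2$. We condition on such an assignment of views.

A minor view $k\ge2$ is *visible* if $Kn_k\ge\sigma^q$. The other minor views contain fewer than $\sigma^q\ll n$ samples in total. Define
$$T_\xi=\frac{N}{\eta\sigma^q\sigma_0^{q-2}},\qquad T_v=\frac{\sigma^q}{n}T_\xi,\qquad u_0=(\log d)^{-q},$$
and fix any horizon with $T_\xi\log d\le T_{\max}\le d^{O(1)}$.

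Each result below assumes Assumption 1 and holds with probability $1-o(1)$ over the training data and initialization.

**Theorem 1 (Test error at interpolation).** *Train without augmentation and fix a visible minor view $k$. Then $\overline T=\widetilde\Theta(T_\xi)$, $\mathrm{err}_1(\overline T)=o(1)$, and*
$$\mathrm{err}_k(\overline T)=\Phi\left(-\frac{\mu_{2q-2}\,u_*\,n_k\,\sigma^{-2q}}{\sqrt{\dfrac{\mu_{2q}}{q^2C}+\dfrac{\mu_{q-1}^2\gamma^2(n-n_1)}{s^2d}}}\right)+o(1),$$
*where $u_*=\frac1{q-2}(2\log M)^{-(q-2)/2}$ and $M=\min\{C,s^{2-q}\}$.*

**Theorem 2 (Best stopping time).** *In the same setting, let*
$$Q_*^2=\frac nd+\min\left\{\frac1C+\frac1{\sigma_0^2d},\ \ \frac{n^2}{\sigma^{2q}}\Big(\frac1C+\frac1d\Big)\right\}.$$
*Then*
$$\min_{t\le T_{\max}}\mathrm{err}_k(t)=\Phi\left(-\widetilde\Theta\Big(\frac{n_k}{\sigma^{2q}Q_*}\Big)\right)+o(1).$$
*The two options in $Q_*$ are achieved at $t_0=\lfloor u_0T_\xi/2\rfloor$ and $t_1=\lfloor u_0T_v\rfloor$, respectively. Both times precede $\overline T$, and $\mathrm{err}_1(t_0)=o(1)$.*

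*No channel learns the view: $|(w_c(t)-w_c(0))\cdot v_k|\ll\sigma_0$ for all $c$ and $t\le T_{\max}$. The output on a test point of view $k$ is $o(1)$ w.o.p.*

**Theorem 3 (Training with data augmentation).** *We have $\overline T_{\rm aug}=\widetilde\Theta(K\eta^{-1}\sigma_0^{2-q})$. At this time, a test point of any view satisfies $yF\ge\gamma-o(1)$ w.o.p.*

Even a narrow network holds the information needed to classify a minor view.

**Corollary 4 (Removing the initial output).** *Train without augmentation, with $C$ polylogarithmic. If $k$ is a visible minor view and $n_k\gg\sigma^{2q}s^{-1}\sqrt{n/d}$, then $F(w(\overline T),\cdot)-F(w(0),\cdot)$ has error $o(1)$ on views $1$ and $k$.*

The $o(1)$ terms are uniform in $k$. When all minor views are visible, Markov's inequality therefore gives the corresponding statements for the total error $\sum_k\rho_k\,\mathrm{err}_k$.

**Remark 1 (The example of [12]).** Their parameters are
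$$q=3,\quad\sigma_0=d^{-0.15},\quad\sigma=d^{0.1},\quad n=d^{0.33},\quad K=d^{0.06},\quad\alpha=d^{-0.95},\quad P=d,$$
with $\rho_1=1/2$ and equally likely minor views. Here $n_k/\sigma^6=\Theta(d^{-0.33})$ and $Q_*^2=\Theta(1/C+d^{-0.67})$. As a second example, halve the exponents of $\sigma_0,\sigma,n,K$, which also satisfies their assumptions. Without augmentation, the total errors are as follows, up to $o(1)$.

| Parameters | Width | At the best time | At $\overline T$ |
|---|---|---|---|
| Example of [12] | $C\ll d^{0.66}$ | $1/4$ | $1/4$ |
| Example of [12] | $C\gg d^{0.66}$ | $0$ | $1/4$ |
| Halved exponents | $C\ll d^{0.33}$ | $1/4$ | $1/4$ |
| Halved exponents | $C\gg d^{0.33}$ | $0$ | $0$ |

An extension of their lower bound to polynomial width would require error at least $1/4-o(1)$ at every $t\le\overline T$. The second and fourth rows rule this out.

**Remark 2 (The exponent $2q$ is optimal).** We have $Q_*\ge\max\{C^{-1/2},\sqrt{n/d}\}$. Hence if $C\le\sigma^{2q}$ or $d\le n\sigma^{2q}$, each visible minor view stays at chance for all polynomial times.

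Conversely, fix $\theta\in(0,1)$. Take $n=\sigma^{q+1}$, $s=1/\sigma$, $\rho_1=1/2$, and equally likely minor views with $n\rho_k=\Theta(\sigma^{q-\theta/4})$. Let $d$ be a large enough power of $\sigma$. For $C\ge\sigma^{2q+\theta}$, Theorem 1 gives total error $o(1)$ at $\overline T$.

# Appendix

## A Useful concentration facts

Besides Gaussian tail bounds, Chernoff's bound and Lyapunov's central limit theorem, we use the following.

- **Hanson–Wright [11].** If $z\sim\mathcal N(0,\sigma^2I_d/d)$ and $\|A\|_{\rm op}\le1$, then w.o.p. $z^\top Az=\sigma^2\operatorname{tr}(A)/d+\widetilde O(\sigma^2/\sqrt d)$.
- **DKW [7].** The empirical distribution function of $C$ i.i.d. variables has uniform error above $\varepsilon$ with probability at most $2e^{-2C\varepsilon^2}$.
- **Hoeffding.** An average of $C$ independent variables bounded by $b$ is w.o.p. within $b(\log d)/\sqrt C$ of its mean.

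## B Additional notation

A sample $i$ *contains* the two directions $z_i$ and $v_{k_i^*}$. Define
$$h_i(t)=\frac{\eta}{N(1+e^{m_i(t)})},\qquad h_a(t)=\|a\|^2\sum_{i\text{ contains }a}h_i(t)\le\eta,\qquad x_{ca}(t)=w_c(t)\cdot a.$$
The *clock*, *displacement* and *output* of a direction are
$$u_a(t)=r_a^{q-2}\sum_{t'<t}h_a(t'),\qquad X_{ca}(t)=\sum_{t'<t}h_a(t')\psi'(x_{ca}(t')),\qquad Y_a(t)=\langle\psi(x_{ca}(t))\rangle.$$
Thus $0\le X_{ca}\le r_a^{2-q}u_a$. Put $X_a=\langle X_{ca}\rangle$. The clocks satisfy the identity
$$u_{v_k}=\sum_{i:\,k_i^*=k}u_{z_i}/\|z_i\|^q.\tag{1}$$
Since $\psi$ is odd, gradient descent gives
$$\Delta_c(t):=w_c(t)-w_c(0)=\sum_aX_{ca}(t)\frac{a}{\|a\|^2}-\delta_c(t),\tag{2}$$
where the background patches contribute
$$\delta_c(t)=\sum_{t'<t}\sum_ih_i(t')\sum_p\alpha_{p,i}\,\psi'\big(\alpha_{p,i}w_c(t')\cdot v_{k_{p,i}}\big)\,v_{k_{p,i}}.$$

Let $\zeta$ be a small enough negative power of $d$, in the sense that its exponent is close to zero, so that $\eta$, $s$, $n^{-1/2}$ and $nK/(s^{q-1}\sqrt d)$ are all $\ll\zeta$. Put $\beta=\zeta^{1/3}$, and
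$$U(t)=\min\{1,t/T_\xi\},\qquad D(t)^2=\sum_a\frac{X_a(t)^2}{\|a\|^2},\qquad R=\sum_a\frac{2r_a^{2-q}}{\|a\|}.$$
Since $N\le nK$ and $\sigma^{q-1}\le n$,
$$\frac{R}{\sigma_0\sqrt d}=O\Big(\frac{N+K\sigma^{q-1}}{s^{q-1}\sqrt d}\Big)\ll\zeta.\tag{3}$$
The *escape time* is $\tau(g)=g^{2-q}/(q-2)$ for $g>0$, and $\tau(g)=\infty$ otherwise. A feature is *frequent* if it is $v_1$ without augmentation, or any feature with augmentation. A *minor sample* is an unaugmented sample of a view $k\ge2$.

## C Proof of the initialization conditions in Lemma 1

Gaussian tails bound $z_i\cdot v_k$ and the inner products of independent noise vectors. Hanson–Wright gives the norms. It also handles two copies of one noise vector, because $\mathcal T_j^\top\mathcal T_{j'}$ has trace zero for $j\ne j'$. This proves item 1.

Given the data, $(g_{ca})_c$ are i.i.d. standard Gaussians for each $a$. Item 2 follows from a union bound. By DKW, item 3 fails with probability at most $2(N+K)/d^2$. Its last assertion uses $\Phi(-1)-1/20>1/10$. ∎

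## D Proof of the Main Results

### D.1 Dynamics of the channels

We work on $\mathcal G_{\rm init}$ and at times $t\le T_{\max}$. The following lemmas are proved in Appendix E.

**Lemma 2 (One channel and one direction).** *Fix $c,a$ and drop these subscripts. Suppose that $u\le2$ and $|x-rg-X|\le\zeta r$ at all times up to $t$. Then at time $t$:*

*(i) If $u\le u_0$, then $|x|\le3r\log d$ and $X=ru\big(|g|^{q-1}+\widetilde O(\zeta+u)\big)$.*

*(ii) Both $Z=\psi(x)$ and $Z=X$ satisfy*
$$r^{2-q}(u-\tau(g)-\beta)_+-\beta\ \le\ Z\ \le\ r^{2-q}(u-\tau(g)+\beta)_++\beta.$$

*(iii) If $g\ge1$, then $X\ge2^{1-q}ru$.*

**Lemma 3 (Decoupling).** *For either training set:*

*(a) The hypotheses of Lemma 2 always hold. Also $|w_c\cdot v_k|\le3\sigma_0^{2-q}$, $\|\Delta_c\|\le2R$, and $\|\delta_c\|=O(d^{-q/2}\sum_iu_{z_i})$.*

*(b) $Y_a$ is within $\zeta$ of the nondecreasing sequence $\widehat Y_a=\langle\psi(r_ag_{ca}+X_{ca})\rangle$. Moreover $-2\zeta\le Y_a\le O(\log d)$ and $X_a=\widetilde O(u_a)$.*

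*(c) $|m_i-Y_{z_i}-Y_{v_{k_i^*}}|\le\zeta$. A test point of view $k$ has $yF=Y_{v_k}+o(1)$ w.o.p.*

**Lemma 4 (Time scales).** *There is a constant $B$ such that:*

*(a) $u_{z_i}\le2U$ for all $i$.*

*(b) A frequent feature $v$ has $\widetilde\Omega(\min\{1,t/T_v\})\le u_v\le t/T_v$. For $t\ge BT_v$, both $X_v$ and $Y_v$ are at least $\gamma+1/2$.*

*(c) Minor samples have $u_{z_i}=\widetilde\Theta(U)$, and minor views have $u_{v_k}=\widetilde\Theta(n_kU/\sigma^q)\ll1$.*

*(d) $u_0T_\xi/2<\overline T\le BT_\xi$, and $u_0T_v<\overline T_{\rm aug}\le BT_v$.*

*(e) Without augmentation, $D^2=\widetilde\Omega(\sigma_0^2nU^2)$ and*
$$D^2=\sum_iX_{z_i}^2/\|z_i\|^2+X_{v_1}^2+\widetilde O(\sigma_0^2nU^2/\sigma^q).$$

The last two lemmas concern training without augmentation and a fixed visible minor view $k$.

**Lemma 5 (State at interpolation).**

*(a) If $C\ge\sigma^{2q}$, then with probability $1-o(1)$, $u_{v_k}(\overline T)=(1+o(1))\,u_*n_k/\sigma^q$.*

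*(b) If $C\ge ns^{4-2q}$, then $X_{z_i}(\overline T)=\gamma+o(1)$ uniformly over minor samples.*

**Lemma 6 (Test error at every time).** *Let*
$$S(t)=\mu_{2q-2}\sigma_0^qu_{v_k}(t),\qquad\nu(t)^2=s^{2q}\Big(\frac{\mu_{2q}}{q^2C}+\frac{\mu_{q-1}^2D(t)^2}{\sigma_0^2d}\Big).$$
*With probability $1-o(1)$,*
$$\sup_{t\le T_{\max}}\big|\mathrm{err}_k(t)-\Phi(-S(t)/\nu(t))\big|=o(1).$$

### D.2 Proof of the main results from the lemmas

**Proof of Theorem 1.** The claims about $\overline T$ and $\mathrm{err}_1$ follow from Lemmas 4(b,d) and 3(c). It remains to evaluate $S/\nu$ at $\overline T$.

If $C<\sigma^{2q}$, then both $S/\nu$ and the ratio in the theorem are $\widetilde O(n_k/\sigma^q)=o(1)$, and the claim follows. Assume $C\ge\sigma^{2q}$. Lemma 5(a) gives
$$S/s^q=(1+o(1))\,\mu_{2q-2}u_*n_k\sigma^{-2q}.$$
By Lemma 3(b), identity (1) and $u_{v_1}\le2$,
$$\sum_{i\in I_1}X_{z_i}^2=\widetilde O\Big(\sum_{i\in I_1}u_{z_i}\Big)=\widetilde O(\sigma^q)\ll n.$$
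Also $X_{v_1}^2=\widetilde O(1)\ll n/\sigma^2$. Lemma 4(e) therefore gives
$$\sigma^2D^2=(1+o(1))\sum_{i\notin I_1}X_{z_i}^2+o(n)=\widetilde O(n).\tag{4}$$

If $C\ge ns^{4-2q}$, Lemma 5(b) makes this $(1+o(1))\gamma^2(n-n_1)$, which is the required denominator. Otherwise $nC/(s^2d)\le n^2/(s^{2q-2}d)\ll1$, so the second term under the square root is negligible both in $\nu$ and in the theorem.

In each case the two ratios agree up to a factor $1+o(1)$. Such a factor changes $\Phi$ by $o(1)$ uniformly. ∎

**Proof of Theorem 2.** At $t=0$ we have $S=0$. For $t\ge1$, Lemma 4(c) gives
$$\frac S\nu=\widetilde\Theta\Big(\frac{n_k}{\sigma^{2q}Q(t)}\Big),\qquad Q(t)^2=\frac1{U^2}\Big(\frac1C+\frac{D^2}{\sigma_0^2d}\Big).$$
By Lemma 6, it suffices to show that $\min_tQ(t)=\widetilde\Theta(Q_*)$.

*Lower bound.* Lemma 4(e) always gives $Q^2=\widetilde\Omega(n/d)$. If $t\ge BT_v$, then $D\ge X_{v_1}\ge\gamma$ and $U\le1$, so $Q^2=\Omega(1/C+1/(\sigma_0^2d))$.

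If $t<BT_v$, then $U\le B\sigma^q/n$. Lemmas 2(iii) and 4(b) give
$$D\ge X_{v_1}=\widetilde\Omega(\sigma_0t/T_v)=\widetilde\Omega(\sigma_0Un/\sigma^q).$$
Hence $Q^2=\widetilde\Omega\big(n^2\sigma^{-2q}(1/C+1/d)\big)$.

*Upper bound.* At $t_0$ and $t_1$ every noise clock is at most $u_0$. Lemmas 2(i) and 4(e) give $D^2=\widetilde O(\sigma_0^2nU^2)+X_{v_1}^2$. At $t_0$ we have $U=\widetilde\Theta(1)$ and $X_{v_1}=\widetilde O(1)$, which gives the first option in $Q_*$. At $t_1$ we have $U=\widetilde\Theta(\sigma^q/n)$ and $u_{v_1}\le u_0$, so $X_{v_1}=\widetilde O(\sigma_0)$. This gives the second option.

Lemma 4(d) gives $t_1<t_0<\overline T$, and $t_0\ge BT_v$ gives $\mathrm{err}_1(t_0)=o(1)$. Finally, Lemmas 2(i) and 3(a) give $|\Delta_c\cdot v_k|\le\sigma_0(\widetilde O(u_{v_k})+\zeta)\ll\sigma_0$. Thus $Y_{v_k}=o(1)$, and Lemma 3(c) bounds the test output. ∎

**Proof of Theorem 3.** Lemma 4(d) gives the time. At that time $U\ll1$, so every $Y_{z_i}=o(1)$ by Lemmas 4(a) and 2(i). Every view occurs in the training set, so every $Y_{v_k}\ge\gamma-o(1)$. Now apply Lemma 3(c). ∎

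**Proof of Corollary 4.** We use (5)–(7) from the proof of Lemma 6. Since $X_{ca}\le CX_a$, (5) gives $\|\Delta_c\|=\widetilde O(D)$. The contribution of a test noise patch therefore changes, w.o.p., by
$$\widetilde O(s^{q-1}\sigma D/\sqrt d)=\widetilde O(s^{q-1}\sqrt{n/d}),$$
where we used (4), whose proof holds at every width. By (7), the same bound holds for the change in the background contribution.

By (6), the feature contribution increases by $(1+o(1))S=\widetilde\Omega(s^qn_k/\sigma^{2q})$, which dominates both. On view 1, the trained margin is at least $\gamma$ and the initial output is $o(1)$, w.o.p. ∎

## E Deferred Proofs of the Lemmas

### Proof of Lemma 2

Write $\bar x=rg+X$. This sequence is nondecreasing, and $|x-\bar x|\le\zeta r$.

(i) If $|x|\le3r\log d$ at all earlier times, then $X\le ru(3\log d)^{q-1}\le r$, so the same bound holds now. By induction it always holds, and $|x-rg|\le r(\zeta+\widetilde O(u))$. Therefore $\psi'(x)=r^{q-1}(|g|^{q-1}+\widetilde O(\zeta+u))$ throughout. Summing gives the formula for $X$.

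(iii) Here $x\ge r/2$ throughout, so $\psi'(x)\ge(r/2)^{q-1}$.

(ii) Choose a constant $g_0>0$ with $\tau(g_0)\ge3$ and $2(2g_0)^{q-1}\le g_0/2$.

*Case $g<g_0$.* We claim that $\bar x$ never exceeds $3g_0r/2$. Before a first violation, each step has size at most $\eta(2r\log d)^{q-1}\le g_0r$. So at the first time that $\bar x\ge-g_0r$, we have $\bar x\le g_0r$. From then until the violation, $|x|\le2g_0r$. The total further increase is thus at most $2r^{2-q}(2g_0r)^{q-1}\le g_0r/2$, a contradiction.

Hence $|Z|=\widetilde O(r)\le\beta$. Both positive parts in (ii) vanish, so the bounds hold.

*Case $g\ge g_0$.* Now $\psi'(x)=(1+O(\zeta))\psi'(\bar x)$. Since $\psi'(\bar x)\le\bar x$, each step multiplies $\bar x$ by $1+O(\zeta)$. Let
$$\Gamma(b)=\int_1^b\frac{dx}{\psi'(x)}=\begin{cases}(1-b^{2-q})/(q-2),&0<b\le1,\\ b-1,&b\ge1.\end{cases}$$
Each step increases $\Gamma(\bar x)$ by $(1+O(\zeta))h_a$. Summing, and using $r^{q-2}\le\zeta$, gives
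$$r^{q-2}\Gamma(\bar x)=u-\tau(g)+O(\zeta).$$
The lower bound follows from $Z\ge0$ and $Z\ge\bar x-2\ge\Gamma(\bar x)-1$.

For the upper bound, note that $Z\le\bar x+\zeta r$. If $u-\tau(g)\le-\beta/2$, then $\bar x^{2-q}\ge r^{2-q}\beta/4$. So $\bar x\le4r/\beta$ and $Z\le\beta$. Otherwise, $\bar x\le1+\Gamma(\bar x)_+$ gives
$$Z\le r^{2-q}\big((u-\tau(g))_++O(\zeta)\big)\le r^{2-q}(u-\tau(g)+\beta).\qquad∎$$

### Proof of Lemma 3

We argue by induction on $t$. Assume that all clocks at time $t$ are at most 2, and that the deterministic conclusions hold at earlier times.

Condition 5 gives $P\alpha^q\le\sigma^q\sigma_0^{q(q-2)}d^{-q/2}$. Hence
$$\|\delta_c(t)\|\le P\alpha^q(3\sigma_0^{2-q})^{q-1}\sum_{t'<t}\sum_ih_i(t')=O\Big(d^{-q/2}\sum_iu_{z_i}\Big).$$
This is at most $R/\sqrt d$, because $R\ge N/\sigma$ and $\sigma\ll d$. Now (2) gives $\|\Delta_c\|\le2R$. Together with Lemma 1 and (3), it also gives
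$$|x_{ca}-r_ag_{ca}-X_{ca}|\le\|a\|\,\widetilde O(R/\sqrt d)\le\zeta r_a.$$
It follows that $|w_c\cdot v_k|\le3\sigma_0^{2-q}$. The background patches of any sample therefore contribute at most $P\alpha^q(3\sigma_0^{2-q})^q\le(3\sigma/\sqrt d)^q\le\zeta$. This proves (a) and the first part of (c) at time $t$.

The activation is increasing and 1-Lipschitz. So $|Y_a-\widehat Y_a|\le\zeta$, and each increment of $\widehat Y_a$ lies in $[0,h_a]$. Also $|\widehat Y_a(0)|\le\zeta$. Thus $Y_a\ge-2\zeta$, and every sample containing $a$ has margin at least $\widehat Y_a-4\zeta$.

Once $\widehat Y_a\ge\log T_{\max}$, we consequently have $h_a\le1/T_{\max}$. Hence $\widehat Y_a\le\log T_{\max}+2$, and $X_a\le\widehat Y_a+2=O(\log d)$. This gives $X_a=\widetilde O(u_a)$ when $u_a>u_0$, and Lemma 2(i) gives it otherwise. So (b) holds at time $t$.

Suppose that $u_a(t)\ge3/2$. A tenth of the channels have $\tau(g_{ca})\le1$, so Lemma 2(ii) gives $Y_a=\Omega(r_a^{2-q})\gg1$. This contradicts (b). Thus $u_a(t+1)\le3/2+\eta\le2$, closing the induction.

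Finally, $\|w_c(0)\|=O(\sigma_0\sqrt d)$ w.o.p., and $\|\Delta_c\|\ll\sigma_0\sqrt d$ by (3). A fresh noise patch thus has $|w_c(t)\cdot\xi|=\widetilde O(s)$ for all $c,t$, w.o.p. It contributes $\widetilde O(s^q)=o(1)$, which completes (c). ∎

### Proof of Lemma 4

Part (a) and the upper bound in (b) follow from $h_i\le\eta/N$ and $u_a\le2$. By (1), a minor view has $u_{v_k}=O(n_kU/\sigma^q)\ll1$. Its output is therefore $\widetilde O(\sigma_0^q)$, by Lemma 2(i).

Let $v$ be frequent, and let $t^*$ be the first time at which $\widehat Y_v>\gamma+1$. For $t\le T_v\log d$ we have $U\ll1$, so all noise outputs are $o(1)$. Until time $\min\{t^*,T_v\log d\}$, the $\Omega(n)$ samples containing $v$ therefore have margin at most $\gamma+2$. On this interval, $u_v(t)=\Omega(t/T_v)$.

Since $u_v\le2$, it follows that $t^*=O(T_v)$. Lemma 2(i) forces $u_v(t^*)>u_0$. Monotonicity and $X_v\ge\widehat Y_v-\widehat Y_v(0)$ now give (b).

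The same argument applies to the noise of a minor sample, with $T_\xi$ in place of $T_v$, because its feature output is always $o(1)$. It gives $u_{z_i}=\widetilde\Omega(U)$, and shows that $\widehat Y_{z_i}>\gamma+1$ after $O(T_\xi)$ steps. With (1) and Lemma 3(c), this proves (c) and both upper bounds in (d).

At $\overline T$, a minor sample has $Y_{z_i}\ge\gamma-o(1)$, so $u_{z_i}>u_0$. At $\overline T_{\rm aug}$ the noise outputs are $o(1)$, so every $u_{v_k}>u_0$. The upper bounds on the clocks give the lower bounds in (d).

For (e), Lemma 2(iii) gives $X_{z_i}=\widetilde\Omega(sU)$ for each of the $\Omega(n)$ minor samples. Lemma 2(i) and $n_k\le\sigma^q$ give
$$\sum_{k\ge2}X_{v_k}^2=\widetilde O\Big(\sigma_0^2U^2\sigma^{-2q}\sum_{k\ge2}n_k^2\Big)=\widetilde O(\sigma_0^2nU^2/\sigma^q).\qquad∎$$

### Proof of Lemma 5

(a) Here $M\gg1$. Put $g_*=\sqrt{2\log M}$, so that $u_*=\tau(g_*)$, and fix $\varepsilon\in(0,1/2)$.

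Gaussian tail bounds give $\Pr[G\ge(1-\varepsilon)g_*]\ge2M^{\varepsilon-1}$ for large $d$. Since $C\ge M$, Chernoff's bound shows that w.o.p., for every $i$, at least a fraction $M^{\varepsilon-1}$ of the channels have $g_{cz_i}\ge(1-\varepsilon)g_*$. If $u_{z_i}\ge\tau((1-2\varepsilon)g_*)$, Lemma 2(ii) would give
$$Y_{z_i}\ge\widetilde\Omega(M^{\varepsilon-1}s^{2-q})-\beta\ge\widetilde\Omega(M^\varepsilon).$$
This contradicts Lemma 3(b). So every noise clock is below $\tau((1-2\varepsilon)g_*)$.

For the other direction, let $f_i$ be the fraction of channels with $g_{cz_i}\ge(1+\varepsilon)g_*$. Then $\mathbb Ef_i\le M^{-1-2\varepsilon}$. Call $i$ *typical* if $s^{2-q}f_i\le M^{-\varepsilon}$. Each $i$ is typical with probability at least $1-M^{-\varepsilon}$. When $M=s^{2-q}$ this is Markov's inequality. When $M=C$, a union bound even gives $f_i=0$ with this probability.

For a typical $i\in I_k$, the inequality $u_{z_i}\le\tau((1+2\varepsilon)g_*)$ would give $Y_{z_i}\le O(M^{-\varepsilon})+\beta$ by Lemma 2(ii). This is impossible at $\overline T$. By Markov's inequality, with probability $1-o(1)$ all but an $o(1)$ fraction of $I_k$ is typical. Since $\varepsilon$ is arbitrary, (1) proves (a).

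(b) Define
$$\pi(b)=\Pr[\tau(G)\le b],\qquad f(u)=s^{2-q}\,\mathbb E(u-\tau(G))_+=s^{2-q}\int_0^{u_+}\pi(b)\,db.$$
For $b>0$ we have $\pi(b)=\Phi\big(-((q-2)b)^{-1/(q-2)}\big)$. The Mills ratio bound gives $(\log\pi)'=\widetilde O(1)$ on $[u_0/4,3]$. Integrating over a short interval to the left of $u$ gives $\int_0^u\pi=\widetilde\Omega(\pi(u))$ for $u\in[u_0/2,3]$. Therefore
$$(\log f)'=\widetilde O(1)\ \text{ on }[u_0/2,3],\qquad\text{and also}\qquad f(2u_0)=d^{-\omega(1)}.\tag{$*$}$$

Average Lemma 2(ii) over the channels. By Lemma 1, replacing the empirical distribution of $g_{cz_i}$ by $\Phi$ costs $\widetilde O(s^{2-q}/\sqrt C)=\widetilde O(n^{-1/2})\le\beta$. Both $X_{z_i}$ and $Y_{z_i}$ therefore lie between
$$(1-O(\zeta))f(u_{z_i}-\beta)-2\beta\quad\text{and}\quad(1+O(\zeta))f(u_{z_i}+\beta)+2\beta.$$
By $(*)$ and $Y_{z_i}=O(\log d)$, both equal $f(u_{z_i})+\widetilde O(\beta)$. For a minor sample the same holds for $m_i$. Hence
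$$u_{z_i}(t+1)-u_{z_i}(t)=\frac1{T_\xi}\Big(\frac1{1+e^{f(u_{z_i}(t))}}+\widetilde O(\beta)\Big).$$

Compare two minor samples $i,j$. Since $f$ is nondecreasing, a nonnegative gap $u_{z_i}-u_{z_j}$ grows by at most $\widetilde O(\beta)/T_\xi$ in one step. A negative gap becomes at most $2/T_\xi\le\beta$. As $\overline T\le BT_\xi$, all these clocks agree within $\widetilde O(\beta)$ up to time $\overline T$.

At time $\overline T-1$, some sample $j$ has margin below $\gamma$. It is minor by Lemma 4(b), so $f(u_{z_j}(\overline T-1))\le\gamma+o(1)$. For each minor $i$, the value $u_{z_i}(\overline T)$ exceeds $u_0$ and is within $\widetilde O(\beta)$ of $u_{z_j}(\overline T-1)$. By $(*)$, $f(u_{z_i}(\overline T))\le\gamma+o(1)$. The reverse inequality follows from $m_i(\overline T)\ge\gamma$. ∎

### Proof of Lemma 6

The two parts of $\nu$ have orders $\nu_0=s^q/\sqrt C$ and $\nu_1=s^{q-1}\sigma D/\sqrt d$. All estimates below are uniform in $t$.

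**Step 1: the displacements.** Since $n+K\ll\sqrt d$, Lemma 1 shows that the Gram matrix of the normalized directions is $I+o(1)$ in operator norm. Lemmas 3(a) and 4(a,e) give $\|\delta_c\|=O(nUd^{-q/2})=o(D)$. With $D_c^2=\sum_aX_{ca}^2/\|a\|^2$, equation (2) then gives
$$\begin{aligned}&\|\langle\Delta_c\rangle\|=(1+o(1))D,&&\|\Delta_c\|\le2D_c+D,\\&\langle\|\Delta_c\|\rangle=O(\sqrt{n+K}\,D),&&\langle\|\Delta_c\|^2\rangle=O(RD).\end{aligned}\tag{5}$$
The third estimate uses $D_c\le\sum_aX_{ca}/\|a\|$ and Cauchy–Schwarz. The fourth uses $X_{ca}^2\le2r_a^{2-q}X_{ca}$ and $X_a/\|a\|\le D\le R$.

**Step 2: the feature patch.** Write $v=v_k$ and $x_{cv}(t)=x_{cv}(0)+X_{cv}+e_c$. Since $u_v\ll1$, Lemma 2(i) and the mean value theorem give
$$Y_v(t)-Y_v(0)=\sigma_0^qu_v\big(\langle|g_{cv}|^{2q-2}\rangle+o(1)\big)+\widetilde O\big(\sigma_0^{q-1}\langle|e_c|\rangle\big).$$
The features are orthogonal, so (2) and Lemma 3 give
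$$\langle|e_c|\rangle\le\widetilde O\Big(\frac1{\sigma\sqrt d}\Big)\sum_iX_{z_i}+\max_c\|\delta_c\|=\widetilde O\Big(\frac{nU}{\sigma\sqrt d}\Big).$$
Visibility and Lemma 4(c) give $\sigma_0u_v=\widetilde\Omega(\sigma_0U/K)$. The relative error is therefore $\widetilde O(nK/(s\sqrt d))\ll1$. Since $C\to\infty$, we have $\langle|g_{cv}|^{2q-2}\rangle=\mu_{2q-2}+o(1)$ with probability $1-o(1)$. Hence
$$Y_v(t)-Y_v(0)=(1+o(1))S(t).\tag{6}$$
Items 2 and 3 of Lemma 1, integration by parts and the oddness of $\psi$ also give $|Y_{v_l}(0)|=\widetilde O(\sigma_0^q/\sqrt C)\ll\nu_0$ for every $l$.

**Step 3: the background patches.** Their arguments stay in $[-1,1]$, where $\psi$ is homogeneous of degree $q$. At time 0 they contribute at most $P\alpha^q\max_l|Y_{v_l}(0)|\ll\nu_0$. Their contribution then changes by at most
$$P\alpha^q(3\sigma_0^{2-q})^{q-1}\langle\|\Delta_c\|\rangle=O\big(\sigma^qd^{-q/2}\sqrt{n+K}\,D\big)=o(\nu_1).\tag{7}$$
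The last step uses $\sigma^{q-1}\le n\ll s^{q-1}\sqrt d$ and $q\ge3$.

**Step 4: the noise patch.** Let $z=y\xi$ be the test noise, and let $\Pi$ be the projection onto the span of the directions. Given the data, the vectors $\Pi w_c(0)$ determine $\mathcal G_{\rm init}$ and every $\Delta_c(t)$. The vectors $w_c^\perp=(I-\Pi)w_c(0)$ are independent of them. Write
$$w_c(t)\cdot z=b_c+\chi_c+\chi_c',\qquad b_c=w_c^\perp\cdot z,\quad\chi_c=\Pi w_c(0)\cdot z,\quad\chi_c'=\Delta_c\cdot z.$$
W.o.p., for all $c$ and $t$,
$$s_z:=\sigma_0\|(I-\Pi)z\|=s\big(1+\widetilde O(d^{-1/2})\big),\qquad|\chi_c|=\widetilde O\Big(s\sqrt{\tfrac{n+K}d}\Big),\qquad|\chi_c'|=\widetilde O\Big(\frac{\sigma\|\Delta_c\|}{\sqrt d}\Big).$$
By (3), $|\chi_c|+|\chi'_c|\ll s$.

Let $\Psi(x)=\mathbb E_G\,\psi(s_zG+x)$. This function is odd. Since $|\psi'(x)-\psi'(x')|\le(q-1)\max\{|x|,|x'|\}^{q-2}|x-x'|$, we have for $|x|\le s$
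$$\Psi'(x)=\big(1+\widetilde O(d^{-1/2})\big)\mu_{q-1}s^{q-1}+O(s^{q-2}|x|).\tag{8}$$

We make three approximations. First, condition on the data, on $z$ and on all $\Pi w_c(0)$. The $b_c$ are then i.i.d. $\mathcal N(0,s_z^2)$. So the variables $\psi(b_c+\chi_c+\chi_c')-\psi(b_c)$ are independent, with means $\Psi(\chi_c+\chi_c')$. They have absolute value $\ll s^q$ when $|b_c|\le s\log d$, and this truncation changes their means by $d^{-\omega(1)}$. Hoeffding's inequality gives, w.o.p.,
$$\langle\psi(w_c(t)\cdot z)\rangle=\langle\psi(b_c)\rangle+\langle\Psi(\chi_c+\chi_c')\rangle+o(\nu_0).$$

Second, given only the data and $z$, the $\chi_c$ are i.i.d. and symmetric. The same truncated Hoeffding bound gives $\langle\Psi(\chi_c)\rangle=o(\nu_0)$ w.o.p.

Third, by (8) and (5), the difference between $\langle\Psi(\chi_c+\chi_c')-\Psi(\chi_c)\rangle$ and $\mu_{q-1}s^{q-1}\langle\Delta_c\rangle\cdot z$ is w.o.p. at most
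$$\widetilde O(d^{-1/2})\,\nu_1+O\big(s^{q-2}\langle(|\chi_c|+|\chi_c'|)|\chi_c'|\rangle\big)=\nu_1\,\widetilde O\Big(\frac{n+K}{\sqrt d}+\frac R{\sigma_0\sqrt d}\Big)=o(\nu_1).$$

Combine Steps 2–4 and take a union bound over $t$. By Markov's inequality, with probability $1-o(1)$ over training, all but an $o(1)$ fraction of test points of view $k$ satisfy, for every $t$,
$$yF=(1+o(1))S+H(z)+\mu_{q-1}s^{q-1}\langle\Delta_c\rangle\cdot z+o(\nu),\qquad H(z)=\langle\psi(w_c^\perp\cdot z)\rangle.\tag{9}$$

**Step 5: the Gaussian limit.** Let $\Lambda$ be the distribution function of $qH(z)/(\sqrt{\mu_{2q}}\,\nu_0)$, given the data and initialization. It does not depend on $t$.

Take an independent copy $z'$ of $z$. Given the data, $z$ and $z'$, the pairs $(w_c^\perp\cdot z,\,w_c^\perp\cdot z')/s$ are i.i.d. Gaussian, with covariance $I+o(1)$ w.o.p. Apply $x\mapsto q\psi(sx)/s^q$ to each coordinate. The resulting pairs have mean zero, covariance $\mu_{2q}I+o(1)$ and bounded third moments.

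Lyapunov's theorem gives $\mathbb E\Lambda(x)\to\Phi(x)$ and $\mathbb E\Lambda(x)^2\to\Phi(x)^2$ for each $x$. Thus $\Lambda(x)\to\Phi(x)$ in probability. The convergence is uniform in $x$, because $\Lambda$ is monotone and $\Phi$ is continuous.

Given the data and initialization, $H(z)$ depends only on $(I-\Pi)z$, while the linear term in (9) depends only on $\Pi z$. They are therefore independent. The linear term is a centered Gaussian with variance $(1+o(1))\mu_{q-1}^2\nu_1^2$, by (5).

Convolution does not increase the Kolmogorov distance, so the sum of the two terms is within $o(1)$ of $\mathcal N(0,\nu(t)^2)$ in that distance, uniformly in $t$. Substituting into (9) gives $\mathrm{err}_k(t)=\Phi(-S(t)/\nu(t))+o(1)$. ∎
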